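# The Minimax Regret of Oracle Access in Asynchronous Multi-Agent Reinforcement Learning with a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ asynchronous agents that learn an MDP of horizon $H$ over $K$ episodes, using Bellman complete function classes of size at most $N$ and Eluder dimension at most $d$. The agents reach the classes only through oracles. Each oracle sees the classes at a prescribed set of steps and answers arbitrary questions about them. Let $\kappa$ be the least number of intervals into which the horizon can be cut so that each interval is seen by one oracle. For fixed $H$ and every such family of oracles, we prove that the minimax regret is
$$\widetilde\Theta\big(\sqrt{d^{\kappa}K\log N}\big).$$
This holds when $K$ is large, $\log N\lesssim d$, there may be up to $N$ actions, and the budget of oracle bits lies between $O(K\log (KN))$ and a small power of $N$. The lower bound allows unlimited communication, while the matching algorithm needs $\widetilde O(M^2d)$ communication rounds. Thus single-step oracles give exponent $H$, and oracles for all sets of $H-1$ steps still give exponent $2$. In particular, the regret bound stated for Async-NLSVI-UCB does not hold under Bellman completeness alone.

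## 1 Introduction

Reinforcement learning (RL) with general function approximation usually handles its function classes through subroutines, such as regression and the computation of exploration bonuses. Async-NLSVI-UCB [Anonymous, 2024] is an example designed for asynchronous agents. Its server passes backward through the horizon and uses one class $\mathcal F_h$ at a time. For fixed $H$, its stated guarantees are a regret of $\widetilde O(\sqrt{dK\log N})$ and $\widetilde O(M^2d)$ communication rounds, where $N$ also counts the possible bonus functions.

That paper assumes Bellman completeness, $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$. The proof of its Lemma B.2 needs more: the backup of a function *plus a bonus* must lie in $\mathcal F_h$. Under completeness alone, GOLF [Jin et al., 2021] attains this regret for one agent, but it optimizes over all $H$ classes jointly. Between these two designs lie better bonuses, stronger single-step oracles, and optimization over several steps at once. We determine how much each of them can achieve.

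Our contributions are as follows. They concern finite classes and hold in the parameter range of Corollary 5.2.

- **A lower bound for every family of oracles.** Every algorithm has worst-case regret $\Omega(\sqrt{d^\kappa K\log N})$, even with deterministic transitions and unlimited communication. The oracles may perform arbitrary computations.
- **A matching asynchronous algorithm.** Async-Block-UCB attains this rate up to logarithmic factors with $\widetilde O(M^2d)$ communication rounds.
- **The value of joint optimization.** Access to any $w$ classes at once gives exponent $\lceil H/w\rceil$, the same as access to $w$ consecutive classes. The rate $\sqrt{dK\log N}$ cannot be improved, and it is attainable exactly when one oracle sees the whole horizon.

**Notation.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $C$ denotes a sufficiently large absolute constant. In the main text, asymptotic notation treats $H$ as fixed, and a tilde hides factors polylogarithmic in $M,K,d$. We write $z=(s,a)$, and $\mathcal F-\mathcal F$ for the set of differences of members of $\mathcal F$.

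## 2 Related Work

### 2.1 Asynchronous Multi-Agent Learning

He et al. [2022a] and Min et al. [2023] developed the fully asynchronous protocol for linear bandits and linear MDPs. Anonymous [2024] extended it to general classes. We borrow the last paper's communication criterion. From all three we borrow the idea of writing the server's noise as the total noise minus the noise not yet uploaded.

### 2.2 General Function Approximation

Bonus-based algorithms for bounded Eluder dimension [Russo and Van Roy, 2013] assume closure properties stronger than completeness [Wang et al., 2020, Agarwal et al., 2023]. Global optimism avoids them [Zanette et al., 2020, Jin et al., 2021]. Our algorithm runs GOLF within each interval. It joins the intervals using the uncertainty weights of corruption-robust learning [He et al., 2022b, Ye et al., 2023].

For *linear* Bellman complete classes, polynomial-time algorithms are known for constantly many actions [Golowich and Moitra, 2024], and recently for any finite action set, with time polynomial in its size [arXiv:2612.08768]. Our hard classes are nonlinear.

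### 2.3 Lower Bounds

Weisz et al. [2021] and Wang et al. [2021] prove exponential lower bounds when only $Q^*$ is linear. We use their idea of shrinking the signal geometrically along an episode. Weisz et al. also show that value iteration with a simulator needs about $d^{H+1}$ samples at most. These statistical lower bounds cannot hold under completeness, because GOLF then succeeds.

The closest published oracle lower bound we know is that of Golowich et al. [2024]. Under a cryptographic assumption, they show that a regression oracle is insufficient for block MDPs. Our bound is unconditional, covers arbitrary oracles on arbitrary sets of steps, and gives the exact exponent of $d$. Deriving query bounds from communication bounds is a known method [Blais et al., 2012]. The communication bound we use is due to Sherstov [2014].

| Result | Assumption used | Oracle sees | Leading regret | Communication |
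|---|---|---|---|---|
| GOLF | completeness | all steps | $\sqrt{dK\log N}$ | one agent |
| Async-NLSVI-UCB | closure under bonuses | one step | $\sqrt{dK\log (NN_{\mathcal W})}$ | $M^2d$ |
| Theorem 5.1 | completeness | any family of sets | $\sqrt{d^\kappa K\log N}$ | $M^2d$ |
| Theorem 4.1 (lower bound) | completeness | any family of sets | $\sqrt{d^\kappa K\log N}$ | unlimited |

Table 1: Rates for fixed $H$, without logarithmic factors. Here $N_{\mathcal W}$ is the covering number of the bonus class.

## 3 Preliminaries

### 3.1 Episodic MDPs with General Function Approximation

Let $H,K,N\ge2$. The MDP has finite state spaces $\mathcal S_h$, a finite action set $\mathcal A$, and a fixed initial distribution. Rewards lie in $[0,1]$ and may be random. Episode $k$ is played by one agent $m_k\in[M]$, whose identity may depend on the past. The regret is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\Big[V_1^*(s_1^k)-\sum_{h=1}^Hr_h^k\Big].$$
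Each class $\mathcal F_h$ consists of functions $\mathcal S_h\times\mathcal A\to[0,1]$, and $\mathcal F_{H+1}=\{0\}$. The Bellman operator is
$$\mathcal T_hf(s,a)=\mathbb E\big[r_h+\max_{a'}f(s_{h+1},a')\mid s,a\big].$$

### 3.2 Eluder Dimension

**Definition 3.1.** A sequence $z_1,\dots,z_n$ is an *eluder sequence at scale* $\varepsilon$ for $\mathcal F$ if there are $g_1,\dots,g_n\in\mathcal F-\mathcal F$ with
$$\sum_{l<k}g_k(z_l)^2\le\varepsilon^2<g_k(z_k)^2\quad\text{for all }k.$$
The dimension $\dim_E(\mathcal F,\varepsilon_0)$ is the greatest length of such a sequence at any scale $\varepsilon>\varepsilon_0$.

**Definition 3.2.** A *$(d,N)$-instance* is an MDP with $|\mathcal A|\le N$, together with classes that satisfy, for every $h\in[H]$,
$$\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h,\qquad|\mathcal F_h|\le N,\qquad\dim_E(\mathcal F_h,1/K)\le d.$$
These conditions imply $Q_h^*\in\mathcal F_h$.

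### 3.3 Communication Protocol and Oracle Access

After an episode, the active agent may contact the server to upload and download. This counts as one communication round, and there is no other communication.

**Definition 3.3.** An *access structure* is a family $\mathcal E$ of subsets of $[H]$ whose union is $[H]$. A *query* specifies a set $E\in\mathcal E$ and an arbitrary Boolean function of $(\mathcal F_h)_{h\in E}$, and receives its value. An *$(\mathcal E,B)$-algorithm* knows the state and action spaces and the numerical parameters. It learns about the instance only from its episodes and from at most $B$ queries in total.

Agents and the server may query adaptively at any time, and they may randomize. A longer answer, such as a greedy action or the index of a regression solution, is obtained bit by bit.

**Definition 3.4.** An interval of $[H]$ is *visible* if it lies inside a member of $\mathcal E$. We write $\kappa=\kappa(\mathcal E)$ for the least number of visible intervals that partition $[H]$.

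## 4 The Lower Bound

### 4.1 The Hard Instance

The construction uses a finite set $\Theta$ of *addresses*, a *gate* $G_h\subseteq\Theta$ for each step, and a target $\theta^*\in\bigcap_hG_h$. It also uses numbers $p\in(0,1/4]$ and $\gamma\in(0,1/2]$, and a table $\sigma:\Theta\times\Theta\to\{0,1\}$.

Add a null index $\circ$ that belongs to no gate, with $\sigma(\cdot,\circ)=0$. For $2\le h\le H+1$, $i\in\Theta$ and $\theta\in\Theta\cup\{\circ\}$, set
$$c_h=2-\frac{h-1}{H},\qquad\psi_h(i,\theta)=\begin{cases}1,&i=\theta,\\ p\,\big(c_h+\sigma(i,\theta)/H\big),&i\ne\theta.\end{cases}$$
In the second case the value lies in $[p,2p]$.

**Dynamics.** The actions are the addresses and one action called exit. We have $\mathcal S_1=\{s_1\}$ and $\mathcal S_h=\{\bot\}\cup(\{0,\dots,h-2\}\times\Theta)$ for $h\ge2$. A state $(t,i)$ records the number $t$ of address changes and the current address $i$.

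The next state $\mathrm{next}_h(s,a)$ and a payment $u_h(s,a)$ are deterministic. The state $\bot$ is absorbing and pays nothing. At step 1, an action $a\in G_1$ leads to $(0,a)$, any other action leads to $\bot$, and nothing is paid. At a later step, the rules in state $(t,i)$ are:

| Action $a$ | Next state | Payment |
|---|---|---|
| $a=i\in G_h$ | $(t,i)$ | $0$ |
| $a\in G_h\setminus\{i\}$ | $(t+1,a)$ | $\gamma p^t(\psi_h(i,a)-p)$ |
| $a\in\Theta\setminus G_h$ | $\bot$ | $0$ |
| exit | $\bot$ | $\gamma p^{t+1}c_h$ |

**Function classes.** Let $W_h^\theta(t,i)=\gamma p^t\psi_h(i,\theta)$ and $W_h^\theta(\bot)=0$. Define
$$f_h^\theta(s,a)=\tfrac14+u_h(s,a)+W_{h+1}^\theta(\mathrm{next}_h(s,a)),\qquad\mathcal F_h=\{f_h^\theta:\theta\in\Theta\cup\{\circ\}\}.$$
The class $\mathcal F_h$ depends on $G_h$, but on no other gate and not on $\theta^*$.

**Rewards.** The reward at a step $h<H$ is $u_h(s,a)$. The reward at step $H$ is Bernoulli with mean $f_H^{\theta^*}(s,a)$.

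### 4.2 Theoretical Results

**Theorem 4.1.** *Suppose that*
$$CH^2\big(H+\log(B+K)\big)\le\log N\le\frac d{CH}.\tag{1}$$
*For every access structure $\mathcal E$, every fixed participation order and every $(\mathcal E,B)$-algorithm, there is a $(d,N)$-instance with deterministic transitions on which*
$$\mathrm{Reg}(K)\ge\min\Big\{\frac K8,\ \frac1{60H}\sqrt{\Big(\frac d{24H^3}\Big)^{\kappa}K\log N}\Big\}.\tag{2}$$

**Corollary 4.2.** *Suppose that $CH^2(H+\log K)\le\log N\le d/(CH)$. Run Async-NLSVI-UCB with any fixed parameters and any rule that computes the bonus at step $h$ from $\mathcal F_h$ and the server's data.*

1. *On some $(d,N)$-instance with deterministic rewards and horizon $H+1$, the bound (2) holds with $\kappa=\lceil H/2\rceil$.*
2. *If all bonus values lie in a fixed set of at most $N$ numbers, it holds with $\kappa=H$.*

**Remark 4.3.** The covering number of the bonus class does not absorb this loss. Appendix A.3 gives an oracle meeting Definition 4.1 of Anonymous [2024], and instances of horizon 6, for which Theorem 5.1 of that paper asserts regret $\widetilde O(d^3)$ while the regret is $\Omega(d^{7/2})$. This does not contradict that theorem if closure under bonuses is added to its assumptions.

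## 5 A Matching Algorithm

### 5.1 Algorithm: Async-Block-UCB

Partition $[H]$ into consecutive visible intervals $I_j=[\ell_j,e_j]$, $j\in[\kappa]$. Set
$$L=CH\log^3(2MKd),\qquad\iota=\log(8HMK^3N^3),\qquad\alpha=M^{-2},$$
$$\Lambda=80HL\sqrt d,\qquad\beta_j=10\sqrt\iota\,\Lambda^{\kappa-j},\qquad\rho_j=\alpha\,d^{-(\kappa-j)/2}.$$

The record of episode $k$ contains its trajectory, weights $\omega_h^k$, and optimistic values $v_j^k$, with $v_{\kappa+1}^k=0$. For a set $Z$ of records, define
$$\|g\|_{Z,h}^2=\sum_{k\in Z}\omega_h^kg(z_h^k)^2,\qquad D_h(z;Z)=\max_{g\in\mathcal F_h-\mathcal F_h}\frac{|g(z)|}{\sqrt{1+\|g\|_{Z,h}^2}}\le1.$$

The confidence set $\mathcal C_j(Z)$ consists of the tuples $(f_h)_{h\in I_j}\in\prod_{h\in I_j}\mathcal F_h$ with $\|f_h-\widehat f_h\|_{Z,h}\le\beta_j$ for all $h\in I_j$. Here $\widehat f_h$ minimizes $\sum_{k\in Z}\omega_h^k(f(z_h^k)-y_h^k)^2$ over $f\in\mathcal F_h$, with targets
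$$y_h^k=\begin{cases}r_h^k+\max_af_{h+1}(s_{h+1}^k,a),&h<e_j,\\ r_h^k+v_{j+1}^k,&h=e_j.\end{cases}$$
The set is nonempty, since it contains the tuple obtained by backward regression. All ties are broken by a fixed rule.

**Algorithm 1.** The server and all agents start with empty datasets. In episode $k$, let $Z_k$ be the active agent's latest download.

*Part I: Local exploration.* For $j=1,\dots,\kappa$:

1. On reaching $s_{\ell_j}^k$, choose $f\in\mathcal C_j(Z_k)$ to maximize $\max_af_{\ell_j}(s_{\ell_j}^k,a)$. Let $v_j^k$ be this maximum, rounded up to a multiple of $1/K$.
2. At each step $h\in I_j$, act greedily with respect to $f_h$.
3. For $h\in I_j$, let $b_h^k$ be $D_h(z_h^k;Z_k)$ rounded up to a multiple of $1/K$. Set $\omega_h^k=\min\{1,\rho_j/b_h^k\}$, which is 1 if $b_h^k=0$.

*Part II: Communication.* Suppose that, for some $h$, the sum of $\omega_h^{k'}(b_h^{k'})^2$ over the agent's unsent episodes $k'$ is at least $\alpha$. Then the agent uploads those records and downloads the updated server dataset.

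### 5.2 Theoretical Results

**Theorem 5.1.** *Algorithm 1 is an $(\mathcal E,B_0)$-algorithm with $B_0=3KH\lceil\log_2(KN)\rceil$. On every $(d,N)$-instance it uses at most $HLM^2d$ communication rounds, and*
$$\mathrm{Reg}(K)\le2H\sqrt\iota\,(80HL)^\kappa\big(\sqrt{d^\kappa K}+M^2d^\kappa\big).$$

Theorems 4.1 and 5.1 together give the minimax rate.

**Corollary 5.2.** *Fix $H$. Suppose that (1) holds, $B\ge B_0$, and $K\ge d^\kappa(M^4+\log N)$. Then the minimax regret of $(\mathcal E,B)$-algorithms over $(d,N)$-instances is $\widetilde\Theta(\sqrt{d^\kappa K\log N})$.*

## 6 Proof Sketch

### 6.1 Regret Lower Bound

Backing up $f_h^\theta$ preserves the index $\theta$ if $\theta\in G_h$. Otherwise the exit action erases all dependence on $\theta$. Hence the classes are complete, although each depends on a single gate.

For every invisible interval, we plant in its gates a hard instance of number-on-the-forehead set intersection. Each query misses at least one of these gates, so the learner cannot find an address that passes them all. A surviving episode must therefore change address at least $\kappa-1$ times. Its final reward then carries a signal of size at most $\gamma p^\kappa$. A random table $\sigma$ lets us take $p\approx d^{-1/2}$.

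### 6.2 Regret Upper Bound and Communication Cost

Within an interval, completeness keeps errors from compounding. At a boundary, optimistic values become regression targets, and their errors enlarge the confidence radius by a factor of about $\sqrt d$. The weights keep the large errors of agents with old downloads out of the leading term. A single bound on the total weighted uncertainty then controls both regret and communication.

## 7 Conclusions

For a fixed horizon and in the range of Corollary 5.2, a family of oracles affects the minimax regret only through the number of visible intervals needed to cover the horizon. Asynchrony does not change the leading term.

Our two bounds differ by factors $H^{O(\kappa)}$ and by logarithms. The hard instances have more actions than the query budget, although the oracles can return greedy actions. We do not determine the rate for small action sets, and we do not address the privacy of downloads.

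## References

- A. Agarwal, Y. Jin, T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
- Anonymous. Asynchronous multi-agent reinforcement learning with general function approximation. NeurIPS submission, 2024.
- arXiv:2612.08768. Computationally efficient reinforcement learning under linear Bellman completeness. 2026.
- E. Blais, J. Brody, K. Matulef. Property testing lower bounds via communication complexity. Computational Complexity, 2012.
- N. Golowich, A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640, 2024.
- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.
- J. He, T. Wang, Y. Min, Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. NeurIPS, 2022a.
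- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022b.
- C. Jin, Q. Liu, S. Miryoosefi. Bellman Eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
- Y. Min, J. He, T. Wang, Q. Gu. Cooperative multi-agent reinforcement learning: Asynchronous communication and linear function approximation. ICML, 2023.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- A. Sherstov. Communication lower bounds using directional derivatives. Journal of the ACM, 61(6), 2014.
- R. Wang, R. Salakhutdinov, L. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. NeurIPS, 2020.
- Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. NeurIPS, 2021.
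- G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.
- C. Ye, W. Xiong, Q. Gu, T. Zhang. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. ICML, 2023.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.

## A The Lower Bound: Proof of Theorem 4.1

### A.1 Auxiliary Lemmas

The following lemmas are proved in Appendix C.

**Lemma A.1.** *The classes of Section 4.1 take values in $[1/4,3/4]$ and are Bellman complete. Moreover, $Q_h^*=f_h^{\theta^*}$.*

**Lemma A.2.** *Suppose that $|\Theta|+1\le N$. Let $q$ be an integer with $q>24\log N$ and $q\ge64H^2$, and let $p=2H/\sqrt q$. There is a table $\sigma$ such that $\dim_E(\mathcal F_h,0)\le3Hq$ for every $h$, every $\gamma$ and every choice of gates.*

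In the *number-on-the-forehead* (NOF) model there are $\nu\ge2$ players and sets $X_1,\dots,X_\nu\subseteq[n]$. Player $l$ sees every set except $X_l$. The players share random coins and write bits on a common board. The board and the coins determine the output.

**Lemma A.3.** *For every $\nu\ge2$ and $c\ge1$, there is a distribution on tuples $(X_1,\dots,X_\nu)$ with nonempty intersection under which every NOF protocol of at most $c$ bits outputs a common element with probability at most $C\nu2^\nu c/\sqrt n$.*

### A.2 Proof of the Regret Lower Bound

**Parameters.** Let $\mathcal I$ be the set of intervals that are not visible. Each has at least two steps, so $|\mathcal I|+1\le H^2/2$. Set
$$n=\lfloor N^{1/H^2}\rfloor,\qquad\Theta=[n]^{\{0\}\cup\mathcal I},\qquad q=\Big\lfloor\frac d{3H}\Big\rfloor,$$
$$p=\frac{2H}{\sqrt q},\qquad\gamma=\min\Big\{\frac12,\ \frac{p^{-\kappa}}{10}\sqrt{\frac{\log n}K}\Big\}.$$
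By (1), the hypotheses of Lemma A.2 hold. Also $p\le1/4$, $p^{-2}\ge d/(24H^3)$ and $\log n\ge(\log N)/(2H^2)$. Fix $\sigma$ as in that lemma.

**Random gates.** Independently for each $I\in\mathcal I$, draw $(X_{I,h})_{h\in I}$ from Lemma A.3 with $\nu=|I|$ and $c=B+KH^2$. Let $\theta_I^*$ be the least common element of these sets. Draw $\theta_0^*$ independently and uniformly from $[n]$. Define
$$G_h=\{a\in\Theta:a_I\in X_{I,h}\text{ for every }I\in\mathcal I\text{ that contains }h\}.$$
Then $\theta^*$ lies in every gate. By Lemmas A.1 and A.2, every outcome is a $(d,N)$-instance.

Call an address $a$ *revealing* if $a_0=\theta_0^*$, or if $a_I\in\bigcap_{h\in I}X_{I,h}$ for some $I\in\mathcal I$. The target is revealing. Let $\mathcal D$ be the event that a revealing address is ever played.

Let $\mathbb P$ be the joint law of the instance and the run. Let $\mathbb P_0$ be the law obtained when the last reward has mean $f_H^\circ$ instead of $f_H^{\theta^*}$. The classes and transitions are the same under both laws.

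**Step 1: $\mathcal D$ is unlikely under $\mathbb P_0$.** Fix $I\in\mathcal I$. NOF players indexed by $h\in I$, with inputs $(X_{I,h})_{h\in I}$, can simulate the run under $\mathbb P_0$. They draw all other sets and all other randomness from their shared coins, and they proceed as follows.

- A query concerns a set $E\in\mathcal E$. Since $I$ is not visible, there is an $h\in I\setminus E$. Player $h$ knows $G_{h'}$, and hence $\mathcal F_{h'}$, for every $h'\in E$. This player writes the answer.
- When an address $a$ is played, the players write the bits $\mathbf 1[a_I\in X_{I,h}]$ for all $h\in I$. Each bit is known to some player. These bits determine the transition and the reward distribution.

The simulation uses at most $B+KH^2$ bits. It outputs a common element of the inputs whenever one occurs as the coordinate $a_I$ of a played address. In addition, the run under $\mathbb P_0$ is independent of $\theta_0^*$. Lemma A.3, a union bound and (1) give
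$$\mathbb P_0(\mathcal D)\le\frac{KH}n+\frac{CH^32^H(B+KH^2)}{\sqrt n}\le n^{-1/4}.\tag{3}$$

**Step 2: the rewards carry little information.** Consider an episode with no revealing action. If its state after step $H$ is $\bot$, its last reward has the same law under $\mathbb P$ and $\mathbb P_0$.

Otherwise $a_h\in G_h$ at every step. Split $[H]$ into maximal intervals on which the action is constant. If one of these intervals belonged to $\mathcal I$, its action would be revealing. So all of them are visible, and there are at least $\kappa$ of them. The final state $(t,i)$ thus has $t\ge\kappa-1$ and $i\ne\theta^*$. The two reward means differ by
$$\gamma p^{t+1}\sigma(i,\theta^*)/H\le\gamma p^\kappa.$$

Stop the run as soon as a revealing action is chosen. Let $\mathrm{KL}$ be the divergence of $\mathbb P$ from $\mathbb P_0$ on the sets, the target, the algorithm's coins and the stopped run. Bernoulli laws with means $x,y\in[1/4,3/4]$ have divergence at most $\frac{16}3(x-y)^2$. The chain rule therefore gives
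$$\mathrm{KL}\le\tfrac{16}3K\gamma^2p^{2\kappa}\le\tfrac1{16}\log n.$$
These variables determine $\mathcal D$, so data processing yields
$$\mathbb P(\mathcal D)\log\frac1{\mathbb P_0(\mathcal D)}\le\mathrm{KL}+\log2\le\tfrac18\log n.$$
By (3), $\mathbb P(\mathcal D)\le1/2$.

**Step 3: regret.** By Lemma A.1, $V_1^*(s_1)=1/4+\gamma$. Every action $a\ne\theta^*$ has $Q_1^*(s_1,a)\le1/4+2p\gamma\le1/4+\gamma/2$.

The regret is the expected sum of the nonnegative gaps $V_h^*(s_h^k)-Q_h^*(z_h^k)$. Outside $\mathcal D$, the first gap is at least $\gamma/2$ in every episode. The regret averaged over instances is therefore at least $K\gamma/4$, and so is the regret on some instance. Substituting the bounds on $p^{-2}$ and $\log n$ gives (2). ∎

### A.3 Proof of Corollary 4.2 and Remark 4.3

To make the rewards deterministic, replace the last Bernoulli reward by a transition to a state in $\{0,1\}$ with the same law. An extra step pays the value of this state. The class at the extra step consists of that one known function. Completeness, regret and the information available to the learner are unchanged.

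**Part 1.** Given the data and the index of $\widehat f_{h+1}$, the index of $\widehat f_h$ is a function of $(\mathcal F_h,\mathcal F_{h+1})$. Given the index of $\widehat f_h$, each greedy action and communication test at step $h$ is a function of $\mathcal F_h$. So the algorithm can be simulated with $O(KH\log N)$ queries to adjacent pairs. This access structure has $\kappa=\lceil H/2\rceil$. Condition (1) holds when the constant in the corollary is large enough.

**Part 2.** The functions in each hard class take values in a set of size $O(H)$ that does not depend on the gates. Each regression target can now be obtained with $O(\log N)$ queries to $\mathcal F_{h+1}$ alone. Hence $O(K^2H\log N)$ single-step queries suffice, and $\kappa=H$.

**The remark.** Take $M=1$, and take regularization and communication parameters equal to 1. We build the oracle by the sensitivity sampling of Wang et al. [2020].

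For an unweighted dataset $Z$ of at most $K$ points, put $S_g=1+\sum_{z\in Z}g(z)^2$ and $s_z=\max_gg(z)^2/S_g$, where $g\in\mathcal F_h-\mathcal F_h$. Lemma D.2 gives $\sum_zs_z=O(d\log^2K)$. Let $\pi_z$ be the least element of $\{1,1/2,\dots,1/K\}$ that is at least $\min\{1,Cs_z\log N\}$. Keep each point independently with probability $\pi_z$, and give it weight $1/\pi_z$.

Fix $g$. Each random summand in the sampled squared norm is at most $S_g/(C\log N)$, and the total variance is at most $S_g^2/(C\log N)$. Apply Bernstein's inequality with a union bound over $g$, and apply Markov's inequality to the sample size. They show that some sample $Z'$ of size $O(d\log^2K\log N)$ preserves every squared norm to within $S_g/2$.

Write $D(\cdot;Z)$ and $D(\cdot;Z')$ for the corresponding uncertainties. The bonus $b=2\sqrt{\beta^2+1}\,D(\cdot;Z')$ satisfies
$$D(\cdot;Z)\le b/\sqrt{\beta^2+1}\le3D(\cdot;Z).$$
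This implies both requirements of that paper's Definition 4.1. Counting weighted samples shows that the bonus class has logarithmic size $O(d\log^2K\log N\log(HKN))$.

Now take $H=5$, $K=d^4$, and $N$ equal to a sufficiently large fixed power of $d$. The covering numbers in that paper's radius can be obtained with $\mathrm{poly}(d)$ further single-step queries, so the proof of Part 1 still applies. It gives regret $\Omega(d^{7/2})$. With failure probability $1/K$, the asserted bound is $\widetilde O(d\sqrt K)=\widetilde O(d^3)$. ∎

## B The Upper Bound: Proof of Theorem 5.1

A *batch* is the set of episodes that one agent plays between two of its downloads. We count time zero as an empty download, and we include each agent's final unfinished batch. A *server dataset* is the set of records held by the server at some time. Server datasets increase with time, and every download is one of them. Write $\Gamma=Ld$.

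### B.1 Auxiliary Lemmas

**Lemma B.1.** *If $S$ is a subset of a batch played with download $Z$, then $\|g\|_{S,h}^2\le2\alpha(1+\|g\|_{Z,h}^2)$ for all $g\in\mathcal F_h-\mathcal F_h$.*

**Lemma B.2.** *In every run, $\sum_{k=1}^K\omega_h^k(b_h^k)^2\le\Gamma$ for each $h$.*

**Lemma B.3.** *With probability at least $1-1/(2K)$, the following holds for all $h$, all $f'\in\mathcal F_{h+1}$ and all server datasets $Z$. Let $\zeta^k$ and $R\ge0$ be any numbers such that*
$$\Big|\sum_{k\in Z}\omega_h^kg(z_h^k)\zeta^k\Big|\le R\sqrt{1+\|g\|_{Z,h}^2}\quad\text{for all }g\in\mathcal F_h-\mathcal F_h.$$
*Then the weighted least-squares fit $\widehat f$ on $Z$ to the targets $r_h^k+\max_af'(s_{h+1}^k,a)+\zeta^k$ satisfies*
$$\|\widehat f-\mathcal T_hf'\|_{Z,h}\le10\sqrt\iota+4R.$$

### B.2 Proof of the Regret Upper Bound

Let $\mathbb E_{k,j}$ denote expectation given the history up to $s_{\ell_j}^k$. Put $Y_j^k=\sum_{h\in I_j}\omega_h^k(b_h^k)^2\in[0,H]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
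$$\exp\sum_{k\le t}\Big(\frac{\mathbb E_{k,j}Y_j^k}{2H}-\frac{Y_j^k}H\Big)$$
is a supermartingale. By Markov's inequality and Lemma B.2, with probability at least $1-1/(2K)$, for all $j$,
$$\sum_k\mathbb E_{k,j}Y_j^k\le2H\Gamma+2H\log(2HK)\le4H\Gamma.$$
We work on the intersection of this event with the event of Lemma B.3.

Split the expected uncertainty into
$$U_j^k=\sum_{h\in I_j}\mathbb E_{k,j}\big[b_h^k\mathbf 1\{b_h^k\le\rho_j\}\big],\qquad\bar U_j^k=\sum_{h\in I_j}\mathbb E_{k,j}\big[b_h^k\mathbf 1\{b_h^k>\rho_j\}\big].$$
Cauchy–Schwarz and the definition of the weights give $(U_j^k)^2\le H\,\mathbb E_{k,j}Y_j^k$ and $\bar U_j^k\le\mathbb E_{k,j}Y_j^k/\rho_j$. Viewing these quantities as vectors indexed by $k$, we get
$$\|U_j\|_2\le2H\sqrt\Gamma,\qquad\|\bar U_j\|_1\le4H\Gamma/\rho_j.\tag{4}$$

We prove by backward induction on $j$ that
$$\|\widehat f_{e_j}-Q_{e_j}^*\|_{Z,e_j}\le\beta_j\quad\text{for every server dataset }Z.\tag{5}$$
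For $j=\kappa$, this is Lemma B.3 with $f'=0$ and $R=0$. Assume that (5) holds for $j$.

**Within the interval.** Lemma B.3 with $R=0$ controls the fit at each $h\in I_j\setminus\{e_j\}$, for every choice of $f_{h+1}$. Together with (5), it shows that $(Q_h^*)_{h\in I_j}\in\mathcal C_j(Z_k)$ for every $k$.

For the tuple $f$ chosen in episode $k$, define $g_h=f_h-\mathcal T_hf_{h+1}$ for $h<e_j$, and $g_{e_j}=f_{e_j}-Q_{e_j}^*$. By completeness, $g_h\in\mathcal F_h-\mathcal F_h$. By the triangle inequality, $\|g_h\|_{Z_k,h}\le2\beta_j$. Hence $|g_h(z)|\le3\beta_jD_h(z;Z_k)$ for every $z$.

Let
$$J_j^k=\mathbb E_{k,j}\Big[\sum_{h\in I_j}r_h^k+V_{e_j+1}^*(s_{e_j+1}^k)\Big].$$
Optimality of $V^*$ and optimism give $J_j^k\le V_{\ell_j}^*(s_{\ell_j}^k)\le f_{\ell_j}(z_{\ell_j}^k)$. Since the agent is greedy with respect to $f$, telescoping gives
$$f_{\ell_j}(z_{\ell_j}^k)-J_j^k=\mathbb E_{k,j}\sum_{h\in I_j}g_h(z_h^k)\le3\beta_j(U_j^k+\bar U_j^k).\tag{6}$$

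**Across the boundary.** Suppose that $j>1$, and put $h=e_{j-1}$. The targets at step $h$ are those of Lemma B.3 with $f'=Q_{h+1}^*$ and $\zeta^k=v_j^k-V_{\ell_j}^*(s_{\ell_j}^k)$. By (6),
$$0\le\zeta^k\le\big(1/K+3\beta_jU_j^k\big)+3\beta_j\bar U_j^k.$$
If $k$ belongs to a server dataset $Z$, then $Z_k\subseteq Z$. For $g\in\mathcal F_h-\mathcal F_h$, it follows that
$$\omega_h^k|g(z_h^k)|\le\omega_h^kb_h^k\sqrt{1+\|g\|_{Z_k,h}^2}\le\rho_{j-1}\sqrt{1+\|g\|_{Z,h}^2}.$$
Apply Cauchy–Schwarz to the first part of the bound on $\zeta^k$, and this inequality to the second part. By (4), the hypothesis of Lemma B.3 holds with
$$R=1+6H\beta_j\sqrt\Gamma+12H\beta_j\Gamma\frac{\rho_{j-1}}{\rho_j}\le19HL\sqrt d\,\beta_j.$$
Since $10\sqrt\iota+4R\le\Lambda\beta_j=\beta_{j-1}$, statement (5) holds for $j-1$. This completes the induction, so (6) holds for all $j$.

**Summation.** Telescoping over the intervals gives
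$$\mathrm{Reg}(K)=\mathbb E\sum_{k,j}\big[V_{\ell_j}^*(s_{\ell_j}^k)-J_j^k\big].$$
Each term lies in $[0,1]$, so the failure event contributes at most $H$. By (4) and (6),
$$\begin{aligned}\mathrm{Reg}(K)&\le H+3\kappa\beta_1\big(2H\sqrt{\Gamma K}+4H\Gamma/\rho_1\big)\\&\le H+H\sqrt\iota\,\Lambda^\kappa\big(\sqrt K+\tfrac32M^2d^{\kappa/2}\big).\end{aligned}$$
This implies the stated regret bound.

### B.3 Proof of the Communication and Query Costs

Every uploaded batch contributes at least $\alpha$ to $\sum_{h,k}\omega_h^k(b_h^k)^2$. By Lemma B.2, there are at most $H\Gamma/\alpha=HLM^2d$ uploads.

Given the download and the observed states, the actions and the numbers $v_j^k,b_h^k$ in interval $I_j$ are functions of $(\mathcal F_h)_{h\in I_j}$. This interval is visible. Each step needs at most three such quantities, and each has at most $KN$ possible values. Hence $B_0$ queries suffice. ∎

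## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma A.1

Fix $h\ge2$, a state $(t,i)$ and an index $\theta$. We list the values of $f_h^\theta((t,i),a)-1/4$ in units of $\gamma p^t$.

- Exit has value $pc_h$, and an address outside $G_h$ has value $0$.
- If $a=\theta\in G_h$, the value is $\psi_h(i,\theta)\ge pc_h$, whether or not $i=\theta$.
- If $a=i\in G_h$ and $a\ne\theta$, the value is $\psi_{h+1}(i,\theta)\le p(c_{h+1}+1/H)=pc_h$.
- If $a\in G_h\setminus\{i,\theta\}$, the value is
$$\psi_h(i,a)-p+p\psi_{h+1}(a,\theta)\le p(c_h+1/H-1+2p)\le pc_h.$$

Therefore, in every state, including $\bot$,
$$\max_af_h^\theta(\cdot,a)=\begin{cases}\frac14+W_h^\theta,&\theta\in G_h,\\ \frac14+W_h^\circ,&\theta\notin G_h.\end{cases}$$
So $\mathcal T_{h-1}f_h^\theta$ equals $f_{h-1}^\theta$ in the first case and $f_{h-1}^\circ$ in the second. Also $\mathcal T_H0=f_H^{\theta^*}$. This proves completeness. Since $\theta^*$ lies in every gate, it also gives $Q_h^*=f_h^{\theta^*}$. Finally, payments are nonnegative and $0\le W_h^\theta\le\gamma$, so all values lie in $[1/4,1/4+\gamma]$. ∎

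### C.2 Proof of Lemma A.2

**Choice of the table.** Draw the entries of $\sigma$ as independent fair bits. Fix $q$ distinct addresses and a forest with $q$ edges on $\Theta\cup\{\circ\}$. Say that an edge $\{\theta,\theta'\}$ *disagrees* at $i$ if $\sigma(i,\theta)\ne\sigma(i,\theta')$.

The $q^2$ disagreement indicators are independent fair bits. To see this, root each tree, at $\circ$ if it contains $\circ$, and expose its vertices from the root. By Hoeffding's inequality, there are at most $q^2/4$ disagreements with probability at most $e^{-q^2/8}$. There are at most $N^{3q}$ choices of addresses and forest, and $N^{3q}e^{-q^2/8}<1$. Fix a table for which every choice has more than $q^2/4$ disagreements.

**Reduction.** If $\mathrm{next}_h(z)=\bot$, all differences vanish at $z$. If $\mathrm{next}_h(z)=(t,i)$, then
$$(f_h^\theta-f_h^{\theta'})(z)=\gamma p^t\big(\psi_{h+1}(i,\theta)-\psi_{h+1}(i,\theta')\big).$$
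There are at most $H$ values of $t$, and a subsequence of an eluder sequence is an eluder sequence. It thus suffices to rule out an eluder sequence $i_1,\dots,i_{3q}$ for the class $\{\psi_{h+1}(\cdot,\theta)\}_\theta$, at any scale $\varepsilon$.

Suppose there is one, with witnesses $g_k$ given by pairs $\{\theta_k,\theta_k'\}$. The points $i_k$ are distinct, and $\varepsilon<1$. Outside its pair, $|g_k|$ is $0$ or $p/H$. At an address in its pair, $|g_k|\ge1/2$. Hence $g_k$ is nonzero at no more than $(H/p)^2=q/4$ earlier points.

We claim that the last $2q$ pairs contain a forest with $q$ edges.

- If $\varepsilon<p/H$, each $g_k$ vanishes at all earlier points. Suppose some pairs form a cycle, possibly a repeated edge, and let $k$ be their smallest index. The other witnesses on the cycle vanish at $i_k$. Summing around the cycle gives $g_k(i_k)=0$, a contradiction. So the pairs form a forest.
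- If $\varepsilon\ge p/H$, then $i_k\in\{\theta_k,\theta_k'\}$ for each $k$. The last $2q$ pairs therefore cover at least $2q$ vertices. A spanning forest of this graph has at least $q$ edges.

A disagreement of pair $k$ at $i$ implies $g_k(i)\ne0$. The forest thus has at most $q^2/4$ disagreements at $i_1,\dots,i_q$. This contradicts the choice of $\sigma$. ∎

### C.3 Proof of Lemma A.3

Consider the finite zero-sum game between deterministic protocols of at most $c$ bits and inputs with nonempty intersection. The protocol wins if it outputs a common element. Let $\eta\ge1/n$ be the value of the game.

By the minimax theorem, some input distribution holds every protocol to success probability at most $\eta$. Also, some randomized protocol succeeds with probability at least $\eta$ on every intersecting input.

Run this protocol $\lceil2/\eta\rceil$ times. After each run, players 1 and 2 write one bit each to verify the output. This decides whether arbitrary input sets intersect, with error at most $e^{-2}<1/3$ and at most $9c/\eta$ bits. Theorem D.1 gives $\eta\le C\nu2^\nu c/\sqrt n$. ∎

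### C.4 Proof of Lemmas B.1 and B.2

For $h\in I_j$, each term satisfies $\omega_h^k(b_h^k)^2\le\rho_j\le\alpha$. By the communication rule, the sum of these terms over a batch is at most $2\alpha$. For an episode played with download $Z$, we have $g(z_h^k)^2\le(b_h^k)^2(1+\|g\|_{Z,h}^2)$. Multiplying by the weights and summing proves Lemma B.1.

For Lemma B.2, fix a completed run. Order the batches by the times of their downloads, and order the episodes within each batch chronologically. We use this order only in a deterministic inequality.

Let $P_k$ be the set of predecessors of episode $k$. A predecessor outside $Z_k$ belongs to a batch that was open just after $Z_k$ was downloaded. Each agent has at most one such batch, and its download is contained in $Z_k$. Lemma B.1 gives
$$1+\|g\|_{P_k,h}^2\le(1+2M\alpha)(1+\|g\|_{Z_k,h}^2).$$
Hence $D_h(z_h^k;Z_k)^2\le3D_h(z_h^k;P_k)^2$.

All weights lie in $[\rho_1,1]$. Group the episodes by the interval $(2^{-i-1},2^{-i}]$ that contains $\omega_h^k$. If $P_k'$ is the set of predecessors of $k$ in its own group, then
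$$\omega_h^kD_h(z_h^k;P_k)^2\le2\max_g\frac{g(z_h^k)^2}{1+\sum_{l\in P_k'}g(z_h^l)^2}.$$
Apply Lemma D.2 to each group, and use $(b_h^k)^2\le2D_h(z_h^k;Z_k)^2+2/K^2$. This gives
$$\sum_k\omega_h^k(b_h^k)^2\le2+12\big(1+\log_2(1/\rho_1)\big)\big(2+2d(1+\log K)\log_2K\big)\le Ld.\qquad∎$$

### C.5 Proof of Lemma B.3

Fix $h$, $f'$ and $g\in\mathcal F_h-\mathcal F_h$. Let
$$\xi^k=r_h^k+\max_af'(s_{h+1}^k,a)-\mathcal T_hf'(z_h^k).$$
Given the history up to $z_h^k$, this variable is centered and lies in an interval of length 2. The same history determines $m_k$ and $\omega_h^k\le1$.

Let $S$ be either $[t]$, or the set of episodes of one fixed agent in a fixed range $[t',t]$. Hoeffding's lemma gives an exponential supermartingale. Thus, for fixed $\mu>0$, with probability at least $1-2e^{-\iota}$,
$$\Big|\sum_{k\in S}\omega_h^kg(z_h^k)\xi^k\Big|\le\frac\mu2\|g\|_{S,h}^2+\frac\iota\mu.$$
Use $\mu=1/12$ for sets of the first kind and $\mu=M/8$ for sets of the second kind. The total failure probability over all choices is at most $4HMK^2N^3e^{-\iota}=1/(2K)$.

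The server dataset $Z$ after episode $t$ is $[t]$ minus the unsent episodes of the $M$ agents. Put $x^2=1+\|g\|_{Z,h}^2$. By Lemma B.1, the squared norm of $g$ is at most $2\alpha x^2$ on each agent's unsent episodes, and so at most $3x^2$ on $[t]$. Therefore
$$\Big|\sum_{k\in Z}\omega_h^kg(z_h^k)\xi^k\Big|\le\Big(\frac{x^2}8+12\iota\Big)+M\Big(\frac{x^2}{8M}+\frac{8\iota}M\Big)=\frac{x^2}4+20\iota.$$

Now take $g=\widehat f-\mathcal T_hf'$. Since $\mathcal T_hf'\in\mathcal F_h$, the optimality of $\widehat f$ gives
$$x^2-1\le2\sum_{k\in Z}\omega_h^kg(z_h^k)(\xi^k+\zeta^k)\le\frac{x^2}2+40\iota+2Rx.$$
It follows that $x\le4R+\sqrt{2+80\iota}\le4R+10\sqrt\iota$. ∎

## D Technical Lemmas

**Theorem D.1** (Sherstov [2014]). *There is an absolute constant $c_0>0$ with the following property. Every randomized $\nu$-player NOF protocol that decides whether $X_1\cap\dots\cap X_\nu=\varnothing$, for subsets of $[n]$ and with error at most $1/3$ on every input, uses at least $c_0\sqrt n/(\nu2^\nu)$ bits.*

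The next lemma is standard. Versions appear in Wang et al. [2020] and as Lemma B.3 of Anonymous [2024].

**Lemma D.2.** *Let $\mathcal F$ be a finite class of $[0,1]$-valued functions with $\dim_E(\mathcal F,1/K)\le d$. Every sequence $z_1,z_2,\dots$ of at most $K$ points satisfies*
$$\sum_k\max_{g\in\mathcal F-\mathcal F}\frac{g(z_k)^2}{1+\sum_{l<k}g(z_l)^2}\le2+2d(1+\log K)\log_2K.$$

*Proof.* Let $g_k$ attain the $k$-th maximum. The terms with $g_k(z_k)^2\le2/K$ contribute at most 2. Every other index has $g_k(z_k)^2\in(\tau,2\tau]$ for some $\tau=2^{-i}$ with $1\le i\le\log_2K$.

Fix $\tau$, and place its indices in order into piles $1,2,\dots$. Put $k$ into the first pile whose current members $l$ satisfy $\sum_lg_k(z_l)^2\le\tau$. Each pile is an eluder sequence at scale $\sqrt\tau>1/K$, so it has at most $d$ members.

An index in pile $u$ has denominator at least $1+(u-1)\tau\ge u\tau$, so its term is at most $2/u$. The total for this $\tau$ is at most $2d(1+\log K)$. Summing over $\tau$ proves the lemma. ∎
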